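\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Mset}{\langle M\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}

\title{\textsc{A Complexity Dichotomy for Trace-Optimal Controller Synthesis on Strongly Connected Path-Complete Graphs}}
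\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-complete graphs turn the design of robust linear-quadratic controllers for arbitrarily switched linear systems into finitely many matrix inequalities. These reduce to a semidefinite program when the graph is complete, and are otherwise solved by local search. We prove that this division is sharp. Fix a strongly connected path-complete graph, and minimize the sum of the traces of the matrices in the certificate. If the graph is not complete, then for every reachability graph covering its nodes, the optimum is NP-hard to compute to inverse-polynomial accuracy. Only the plant, with its state and input dimensions, and the cost are allowed to vary. On every dual De Bruijn graph except the one with two modes and order one, even feasibility is NP-hard. Finally, we characterize all valid systems of graph-based Bellman inequalities. In particular, a system in which no gain is shared between nodes is valid if and only if it contains the inequalities of a complete graph.
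\end{abstract}

\section{Introduction}

A performance certificate is useful for design only if one can search for it efficiently. For a linear plant with a quadratic cost, a change of variables makes the joint search for a gain and a certificate convex. Much of robust control consists in finding out how far this property extends.

We study this question for switched systems
\[
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad \sigma(k)\in\{1,\dots,M\},
\]
where the mode $\sigma(k)$ is arbitrary and is unknown when $u_k$ is chosen. Ninite, Banse, Berger and Jungers~\cite{ninite} showed that every path-complete graph yields a design method for such systems. One quadratic function is attached to each node of the graph, and one gain to each node of an auxiliary \emph{reachability graph}. Bellman inequalities along the edges then bound the worst-case cost.

Their method has two computational regimes. If the graph is \emph{complete}, meaning that every mode labels an edge out of every node, synthesis is a semidefinite program (SDP). On other graphs, they minimize the sum of the traces of the quadratic functions by alternating optimization, with no guarantee of optimality. The second regime matters in practice. On the building benchmark of~\cite{ninite}, a non-complete graph with $4$ nodes certifies a lower cost than a complete graph with $256$ nodes. It is therefore natural to ask which other graphs admit an efficient exact formulation.

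\paragraph*{Contributions}
We show that, among strongly connected graphs and for the trace objective, there are none unless $\mathrm P=\mathrm{NP}$.
\begin{itemize}
\item Theorem~\ref{thm:dichotomy} is the main result. For \emph{every} fixed strongly connected path-complete graph that is not complete, and \emph{every} reachability graph covering its nodes, trace minimization is NP-hard to inverse-polynomial accuracy. This holds for plants that are stable in open loop. It covers the two-node and four-node path-complete examples of~\cite{ninite} and all dual De Bruijn graphs with at least two modes.
\item Theorem~\ref{thm:feasibility} concerns dual De Bruijn graphs with $M\ge2$ modes and order $\ell\ge1$. If $(M,\ell)\ne(2,1)$, it is NP-hard to decide whether a certificate exists at all. On these graphs the difficulty is thus independent of the objective, and is already present when the alternating method is initialized.
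\item One could try to regain convexity by changing the inequalities. Theorem~\ref{thm:valid} shows that a system of Bellman inequalities is valid, in all dimensions, exactly when it admits a suitably defined reachability graph. Consequently, if no gain is shared between nodes, a valid system must contain the inequalities of a complete graph (Corollary~\ref{cor:unshared}).
\end{itemize}
The hardness results concern certificates on a prescribed graph, with unbounded state and input dimensions. They do not prevent a different, larger graph from producing a good controller.

\paragraph*{Related work}
Path-complete Lyapunov functions were introduced in~\cite{ajpr}, and their min--max structure was identified in~\cite{angeli}. Synthesis on complete graphs is developed in~\cite{dellarossa,lima} for stabilization and in~\cite{niniteconf} for quadratic costs. Mode-indexed quadratic functions, which correspond to De Bruijn graphs of order one, appear in~\cite{daafouz}. Without inputs, valid systems of Lyapunov inequalities were characterized in~\cite{japr}. Theorem~\ref{thm:valid} extends that result to control, combining its cycle construction with the subset construction for games~\cite{reif}.

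General bilinear matrix inequalities are NP-hard~\cite{toker}, as are several design problems with bounded gains or with many plants~\cite{bt}. Static output feedback stabilization was recently proved NP-hard; see~\cite{liu} and also~\cite{acnt}. Algebraic and topological obstructions to convexification are studied in~\cite{obstructions}. Our setting has full state feedback, unconstrained gains, and a fixed number of modes and of matrix inequalities. It contains convex and nonconvex cases of the same algebraic form, and the task is to separate them. The statement is modelled on fixed-template dichotomies such as~\cite{hell}. The proof uses signalling through the plant, a source of nonconvexity discovered by Witsenhausen~\cite{witsenhausen} and linked to NP-hardness in~\cite{pt}.

\paragraph*{Outline}
Section~\ref{sec:problem} defines the synthesis problem, and Section~\ref{sec:prelim} collects elementary tools. Section~\ref{sec:dichotomy} proves the dichotomy. Section~\ref{sec:feasibility} treats feasibility, and Section~\ref{sec:valid} treats general systems of inequalities.

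\paragraph*{Notation}
We write $\Mset=\{1,\dots,M\}$ and $P[x]=x^\top Px$. The symbol $|\cdot|$ denotes the Euclidean norm, the size of a set, or the length of a word. A \emph{form} is a positive semidefinite quadratic form, and its trace is that of its matrix. Inequalities between forms are pointwise.

\section{Problem statement}\label{sec:problem}

Let $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times m}$ for $i\in\Mset$. The stage cost is $Q[x]+R[u]$, with $Q,R\succ0$. The optimal value $J^\star(x)$ is the infimum, over feedback policies, of the worst total cost from $x$ over all switching signals.

Consider a finite graph $\calG=(\calS,\calE)$ with $\calE\subseteq\calS\times\calS\times\Mset$. A node \emph{reads} a word over $\Mset$ if the word labels a path starting at that node. The graph is \emph{path-complete} if every word is read by some node, and \emph{complete} if every node reads every letter.

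\begin{definition}[Reachability graph~\cite{ninite}]
A reachability graph $\calH$ of $\calG$ is a complete graph whose node set $\calU$ is a nonempty family of nonempty subsets of $\calS$, with the following property. For each edge $(U,U',i)$ of $\calH$ and each $\beta\in U'$, some $\alpha\in U$ satisfies $(\alpha,\beta,i)\in\calE$. We say that $\calH$ \emph{covers} $\calG$ if $\bigcup_{U\in\calU}U=\calS$.
\end{definition}

A \emph{certificate} consists of matrices $P_\alpha\succeq0$ and gains $K_U\in\R^{m\times n}$ such that
\begin{equation}\label{eq:bellman}
P_\alpha\succeq Q+K_U^\top RK_U+(A_i+B_iK_U)^\top P_\beta(A_i+B_iK_U)
\quad\text{whenever }(\alpha,\beta,i)\in\calE,\ \alpha\in U\in\calU .
\end{equation}
By~\cite[Theorem~1]{ninite}, a certificate provides a policy whose worst-case cost from $x$ is at most $\min_{U}\max_{\alpha\in U}P_\alpha[x]$. A node that lies in no $U$ does not enter this bound, and its matrix can be set to zero. This is why we consider covering reachability graphs. The objective of the alternating method of~\cite{ninite} is
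\[
\OPT\coloneqq\min\Bigl\{\sum_{\alpha\in\calS}\tr P_\alpha:\ \eqref{eq:bellman}\text{ holds}\Bigr\}.
\]
When a certificate exists, the minimum is attained by compactness.

\begin{problem}[Synthesis on a fixed pair $(\calG,\calH)$]\label{prob}
The input consists of rational matrices $A_i,B_i,Q,R$, a rational number $T$ promised to satisfy $\OPT\le T$, and a rational accuracy $\eta>0$. Compute $\OPT$ with error at most $\eta$.
\end{problem}

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{lem:words}
Let $\calG$ be strongly connected and path-complete, with a reachability graph $\calH$.
\begin{enumerate}
\item[(i)] For each $U\in\calU$, every word is read by some node of $U$.
\item[(ii)] For $L\ge|\calS|$, every node reads at least $M^{L-|\calS|}/|\calS|$ words of length $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), follow the word in $\calH$ from $U$, pick an element of the final set, and choose predecessors backwards. For (ii), some node $\alpha$ reads at least a fraction $1/|\calS|$ of the words of length $L-|\calS|$. From any node, go to $\alpha$ by a fixed path of length less than $|\calS|$, read one of these words, and extend the path to length $L$.
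\end{proof}

\begin{lemma}\label{lem:majorant}
Let $F_1,\dots,F_q$ be forms bounded by $\Lambda|\cdot|^2$, let $x_0\ne0$, and let $\delta>0$. Then every $F_j$ is dominated by the form
\[
\psi(tx_0+x')\coloneqq(1+\delta)\,t^2\max_jF_j(x_0)+(1+\delta^{-1})\Lambda|x'|^2,\qquad t\in\R,\ x'\perp x_0 .
\]
\end{lemma}
\begin{proof}
Every form satisfies $F(x+x')\le(1+\delta)F(x)+(1+\delta^{-1})F(x')$.
\end{proof}

For a matrix $G$, let $\nu(G)=\max\{|Gx|:\|x\|_\infty\le1\}$. By convexity, the maximum is attained at a vector of signs.

\begin{lemma}\label{lem:hard}
Consider matrices $G\in\mathbb Z^{2N\times N}$, with entries at most $50N$ in absolute value, whose last $N$ rows form the identity. Given such a matrix and a positive integer $\lambda\le100N^2$, it is NP-hard to distinguish $\nu(G)\ge\lambda$ from $\nu(G)\le0.98\lambda$.
\end{lemma}
\begin{proof}
Let $\mathrm{mc}$ be the size of a maximum cut of a multigraph. By H\aa stad's theorem~\cite{hastad}, and since $16/17<0.95$, it is NP-hard to distinguish $\mathrm{mc}\ge b$ from $\mathrm{mc}\le0.95b$ for a given positive integer $b$. Add isolated vertices until the number $N$ of vertices is at least $2$, at least $b$, and at least the number of edges. Let $D$ be the oriented edge--vertex incidence matrix, padded with zero rows to size $N\times N$. Stacking $50ND$ on the identity gives $G$ with $\nu(G)^2=10^4N^2\,\mathrm{mc}+N$. Put $\lambda=\lfloor100N\sqrt b\rfloor\ge200$. In the first case $\nu(G)\ge\lambda$. In the second, $\nu(G)\le0.975(\lambda+1)\le0.98\lambda$.
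\end{proof}

\begin{remark}\label{rem:blocks}
Suppose the state is split into blocks, and the closed-loop stage cost is a sum of forms on these blocks. Suppose also that each closed-loop matrix sends every block into at most one block, and never sends two blocks into the same one. For block-diagonal $P_\alpha$, inequality~\eqref{eq:bellman} can then be checked one block at a time. The certificates built in Sections~\ref{sec:dichotomy} and~\ref{sec:feasibility} are of this kind.
\end{remark}

\section{The dichotomy}\label{sec:dichotomy}

\begin{theorem}\label{thm:dichotomy}
Let $\calG$ be a strongly connected path-complete graph.
\begin{enumerate}
\item[(a)] If $\calG$ is complete, Problem~\ref{prob} is solvable in polynomial time for the reachability graph whose nodes are the singletons. No covering reachability graph gives a smaller optimum.
\item[(b)] If $\calG$ is not complete, Problem~\ref{prob} is NP-hard for every covering reachability graph. This remains true when $Q$ and $R$ are diagonal, all sufficiently long products of the $A_i$ vanish, $T$ is a constant, and all numerators and denominators in the input are bounded by a polynomial in $n$.
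\end{enumerate}
\end{theorem}

Part (a) is the SDP of~\cite{niniteconf,ninite}. We only add the standard estimates needed to solve it in polynomial time.

\begin{proof}[Proof of part (a)]
Put $S_\alpha=P_\alpha^{-1}$ and $Y_\alpha=K_{\{\alpha\}}S_\alpha$. By a Schur complement, \eqref{eq:bellman} becomes
\[
\begin{bmatrix}S_\alpha&E^\top\\E&\operatorname{diag}(S_\beta,Q^{-1},R^{-1})\end{bmatrix}\succeq0,
\qquad E=\begin{bmatrix}A_iS_\alpha+B_iY_\alpha\\S_\alpha\\Y_\alpha\end{bmatrix}.
\]
Add the constraints $\left[\begin{smallmatrix}Z_\alpha&I\\I&S_\alpha\end{smallmatrix}\right]\succeq0$ and $\sum_\alpha\tr Z_\alpha\le4T$, and minimize $\sum_\alpha\tr Z_\alpha$. Feasible points satisfy $S_\alpha\preceq Q^{-1}$ and $Y_\alpha^\top RY_\alpha\preceq S_\alpha$. They therefore lie in a ball of radius $2^{\poly}$, where $\poly$ is a polynomial in the input length.

An optimal certificate has $Q\preceq P_\alpha\preceq TI$. Consider the point $S_\alpha=(2P_\alpha)^{-1}$, $Y_\alpha=K_{\{\alpha\}}S_\alpha$, $Z_\alpha=3P_\alpha$. There the two Schur complements dominate $S_\alpha QS_\alpha$ and $Q$, respectively. So the feasible set contains a ball of radius $2^{-\poly}$, and the ellipsoid method applies~\cite{gls}.

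Finally, a certificate for any covering $\calH$ gives one for the singletons, by assigning to $\alpha$ the gain of some $U\ni\alpha$.
\end{proof}

The rest of this section proves part (b). We fix a non-complete $\calG$ and a covering $\calH$, and set $h=|\calU|$ and $\delta=10^{-3}$. Constants, and polynomials denoted by $\poly(N)$, may depend on $(\calG,\calH)$ only. Every node has an incoming and an outgoing edge, so $M\ge2$. We may assume that some node does not read the letter $1$.

The idea is as follows. We create a scalar state $s$ and a scalar input $u_0$ such that some nodes prefer $u_0=0$, while the others prefer $u_0=s$. Two nodes of different kinds share a gain, so the trace forces a compromise. One step earlier, the certificate bounds a worst case, and only the second preference counts. The controller can meet both demands by writing a signal into the state and reading it back. We price the signal so that the cheapest one encodes a maximum cut.

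\subsection{Two kinds of nodes}

Call a word $\zeta$ \emph{forced} if some node reads no word of length $|\zeta|+1$ outside $\{\zeta i:i\ne1\}$. The empty word is forced, and Lemma~\ref{lem:words}(ii) bounds the length of forced words. Fix a longest one, $\zeta$, and let $L_1=|\zeta|+1$. For a word $\omega$ of length at least $L_1$, put
\[
\chi(\omega)=\begin{cases}0&\text{if $\omega$ begins with $\zeta i$ for some $i\ne1$},\\1&\text{otherwise.}\end{cases}
\]
Let $\calS_1$ be the set of nodes that read a word with $\chi=1$, and let $\calS_0=\calS\setminus\calS_1$. Write $\mathbf 1_\alpha=1$ for $\alpha\in\calS_1$ and $\mathbf 1_\alpha=0$ otherwise.

The set $\calS_0$ is nonempty because $\zeta$ is forced. Every $U\in\calU$ meets $\calS_1$, by Lemma~\ref{lem:words}(i). Fix $U^\star\in\calU$ meeting $\calS_0$, and let $i^\star$ be the label of an edge entering a node of $U^\star\cap\calS_1$.

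Call an edge \emph{active} if it has label $i^\star$ and ends in $\calS_1$. Let $\calS_\star$ be the set of origins of active edges. Write $U\leadsto U'$ if an active edge goes from a node of $U$ to a node of $U'$.

\begin{lemma}\label{lem:types}
Every $U\in\calU$ meets $\calS_\star$, and $U\leadsto U^\star$ for some $U$. Every node outside $\calS_\star$ has an outgoing edge whose label is not $i^\star$.
\end{lemma}
\begin{proof}
Some node of $U$ reads $i^\star\zeta1$, and this node is in $\calS_\star$. The second claim follows from the choice of $i^\star$ and from covering. If the last claim failed at a node, all its outgoing edges would have label $i^\star$ and end in $\calS_0$. Then $i^\star\zeta$ would be forced, contradicting the choice of $\zeta$.
\end{proof}

\subsection{An auxiliary problem of fixed size}

The sets $U$ may overlap in an arbitrary way. We absorb this structure into two constants, $\Phi$ and $\Gamma$.

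A \emph{configuration} consists of forms $p_\alpha(s,v)$ and linear functionals $k_U(s,v)$ on $\R\times\R^h$, together with vectors $v_U\in\R^h$, such that for $\alpha\in U\in\calU$,
\begin{equation}\label{eq:config}
p_\alpha\ge k_U^2\quad\text{if }\alpha\in\calS_0,\qquad\quad p_\alpha\ge2(k_U-s)^2\quad\text{if }\alpha\in\calS_1 .
\end{equation}
We associate three numbers with it:
\[
f=\sum_{\alpha\in\calS}p_\alpha(1,0),\qquad
e=2\max_{U\leadsto U'}\bigl(k_{U'}(1,v_U)-1\bigr)^2,\qquad
g=\sum_{\alpha\in\calS}\tr p_\alpha(0,\cdot)+\sum_{\gamma\in\calS_\star}\max_{U\ni\gamma}|v_U|^2 .
\]
For $\kappa\in\R^\calU$, let
\[
\phi(\kappa)=\sum_{\alpha\in\calS_0}\max_{U\ni\alpha}\kappa_U^2+2\sum_{\alpha\in\calS_1}\max_{U\ni\alpha}(1-\kappa_U)^2,\qquad\Phi=\min_\kappa\phi(\kappa).
\]
The number $\Phi$ is rational, being the value of a convex quadratic program with rational data. Taking $\kappa_U=k_U(1,0)$ shows that $f\ge\phi(\kappa)\ge\Phi$. Call a configuration \emph{exact} if $f=\Phi$ and $e=0$.

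\begin{lemma}\label{lem:aux}
\leavevmode
\begin{enumerate}
\item[(i)] Exact configurations exist, and $g$ attains a minimum $\Gamma>0$ over them.
\item[(ii)] Some minimizer satisfies $p_\beta(1,v_U)=0$ for every active edge $(\gamma,\beta,i^\star)$ and every $U\ni\gamma$.
\item[(iii)] There is $\tau_0>0$ such that every configuration with $f\le\Phi+\tau_0\Gamma$ and $e\le\tau_0\Gamma$ has $g>(1-\delta)\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Clipping the entries of $\kappa$ to $[0,1]$ does not increase $\phi$, so there is a minimizer $\kappa\in[0,1]^\calU$. Let every $v_U$ be the first basis vector, and put $k_U=\kappa_Us+(1-\kappa_U)v_1$. Then $e=0$. For $\alpha\in\calS_1$, take
\[
p_\alpha=2\max_{U\ni\alpha}(1-\kappa_U)^2\,(v_1-s)^2 .
\]
For $\alpha\in\calS_0$, choose $U'\ni\alpha$ with the largest $\kappa_{U'}$, and take $p_\alpha=k_{U'}^2+v_1^2$. Each $k_U$ with $U\ni\alpha$ is a convex combination of $k_{U'}$ and $v_1$, so~\eqref{eq:config} holds. Moreover $f=\phi(\kappa)=\Phi$.

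Bounds on $f$ and $g$ bound every $p_\alpha$, and hence every $k_U$. They also bound every $v_U$, by Lemma~\ref{lem:types}. The configurations obeying such bounds thus form a compact set, and the minimum $\Gamma$ is attained.

Suppose that $\Gamma=0$, and take a minimizer. All $v_U$ vanish, and $\kappa_U=k_U(1,0)$ minimizes $\phi$. Since $e=0$ and $U\leadsto U^\star$ for some $U$, we have $\kappa_{U^\star}=1$. Clip all entries of $\kappa$ to $[0,1-t]$, where $0<t<1$. No term of $\phi$ indexed by $\calS_0$ increases, and the term of a node in $U^\star\cap\calS_0$ decreases by at least $2t-t^2$. Each remaining term increases by at most $2t^2$. For small $t$, this contradicts minimality.

(ii) Take a minimizer. For $\beta\in\calS_1$, let $\mathcal N_\beta$ be the common kernel of the functionals $k_{U'}-s$ with $U'\ni\beta$. Replace $p_\beta$ by the form $x\mapsto\min_{x'\in\mathcal N_\beta}p_\beta(x+x')$. This preserves~\eqref{eq:config} and increases neither $f$ nor $g$. The new form vanishes on $\mathcal N_\beta$, which contains the required vectors $(1,v_U)$ because $e=0$.

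(iii) Otherwise, compactness would give an exact configuration with $g\le(1-\delta)\Gamma$.
\end{proof}

Fix a minimizer $(p^\circ_\alpha,k^\circ_U,v^\circ_U)$ as in (ii). Choose a positive integer $\rho$ such that
\begin{equation}\label{eq:C}
C\coloneqq2+\rho^2\ \ge\ 1+p^\circ_\beta(1,v^\circ_U)\qquad\text{for all }\beta\in\calS,\ U\in\calU,
\end{equation}
and put $\Phi_0=\Phi+C(|\calS|+|\calS_1|)$.

\subsection{The plant}

Let $G$ be as in Lemma~\ref{lem:hard}, and write $\nu=\nu(G)$. Thus $1\le\nu\le\poly(N)$. Let $\eps\in(0,1)$ be a rational number, to be chosen later, and put $\tau=\eps/\nu$. The construction uses $\eps$, but not $\nu$ or $\tau$.

Let $L_2$ be the least integer with $M^{L_2-|\calS|}\ge|\calS|^2N^h$. By Lemma~\ref{lem:words}(ii), we can greedily choose a distinct word of length $L_2$, read by $\beta$, for each pair $(\beta,j)\in\calS\times\langle N\rangle^h$. Give that word the index $j$, and give the unused words arbitrary indices. Put $L=L_1+L_2$. For $\omega\in\Mset^L$, let $j(\omega)\in\langle N\rangle^h$ be the index of its last $L_2$ letters. Then
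\begin{equation}\label{eq:rich}
\text{for all $\alpha$ and $j$, the node $\alpha$ reads some $\omega\in\Mset^L$ with $\chi(\omega)=\mathbf 1_\alpha$ and $j(\omega)=j$.}
\end{equation}
Note that $M^L\le\poly(N)$.

The input is $u=(u_0,w^1,\dots,w^h)$, with $u_0\in\R$ and $w^l\in\R^N$. The state $x$ has the following blocks:
\begin{itemize}
\item two scalar blocks, $r$ and $d$;
\item a block $(s,y)$, with $s\in\R$ and $y=(y^1,\dots,y^h)\in(\R^{2N})^h$;
\item a block $(a_\omega,z_\omega)\in\R^2\times(\R^N)^h$ for each word $\omega$ with $1\le|\omega|\le L$.
\end{itemize}
Let $\bar y^l$ be the last $N$ entries of $y^l$. Under mode $i$, the next state is given by
\begin{equation}\label{eq:plant}
\begin{aligned}
&s^+=r,\quad (y^l)^+=Gw^l &&\text{if } i=i^\star,\\
&d^+=r/\eps &&\text{if } i\ne i^\star,\\
&a_i^+=\eps^{-1}(u_0-2s,\ \rho s),\quad z_i^+=\bar y,\\
&(a_{\omega i}^+,z_{\omega i}^+)=(a_\omega,z_\omega) &&\text{for }1\le|\omega|<L .
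\end{aligned}
\end{equation}
All components not listed are zero. In particular, every product of $L+2$ matrices $A_i$ vanishes. The stage cost is $c_0(x,u)+\eps^5(|x|^2+|u|^2)$, where
\[
c_0(x,u)=u_0^2+C\eps^2d^2+\eps^2\sum_{|\omega|=L}\Bigl(\chi(\omega)|a_\omega|^2+\sum_{l=1}^h\bigl(z_\omega^l\bigr)_{j_l(\omega)}^2\Bigr).
\]
So $Q$ and $R$ are diagonal and positive definite. We will use the identity
\begin{equation}\label{eq:identity}
u_0^2+(u_0-2s)^2+\rho^2s^2=2(u_0-s)^2+Cs^2 .
\end{equation}

\subsection{Matching bounds on the optimum}

\begin{proposition}\label{prop:lower}
If $\eps\le\tau_0$, then $\OPT\ge\Phi_0+(1-\delta)\tau\Gamma$.
\end{proposition}
\begin{proof}
Take any certificate, with no assumption on its structure. Every node lies in some $U$ and has an outgoing edge, so $P_\alpha\succeq Q$ for all $\alpha$.

Fix $\alpha\in U$ and a state $x$, and let $u_0$ be the first entry of $K_Ux$. Iterate~\eqref{eq:bellman} along a path from $\alpha$ with label $\omega\in\Mset^L$. Use $K_U$ at the first step, and at each later step use the gain of any set containing the current node. After $L$ steps, block $\omega$ contains $\eps^{-1}(u_0-2s,\rho s)$ and $\bar y$, whatever the later inputs were. Keep only the first term $u_0^2$ and the cost of this block. Choosing $\omega$ by~\eqref{eq:rich}, we obtain
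\begin{equation}\label{eq:key}
P_\alpha[x]\ \ge\ u_0^2+\mathbf 1_\alpha\bigl((u_0-2s)^2+\rho^2s^2\bigr)+\eps^2\sum_{l=1}^h\|\bar y^l\|_\infty^2 .
\end{equation}

Let $\mathbf e_r$ and $\mathbf e_s$ be the basis vectors of $r$ and $s$. Write $K_U\mathbf e_r=(u_U,w_U^1,\dots,w_U^h)$, and define the \emph{signal}
\[
\xi_U=(A_{i^\star}+B_{i^\star}K_U)\mathbf e_r-\mathbf e_s .
\]
Its only possibly nonzero components are $y^l=Gw_U^l$ and $a_{i^\star}=(u_U/\eps,0)$. By the definition of $\nu$, and since $\nu\ge1$,
\begin{equation}\label{eq:price}
\tau^2|\xi_U|^2\le u_U^2+\eps^2\sum_l\|w_U^l\|_\infty^2 .
\end{equation}

There are $h$ signals. Hence there is a linear isometry $J$ from $\R^h$ into $\{\mathbf e_r,\mathbf e_s\}^\perp$ whose range contains all of them. Put $\iota(s,v)=s\,\mathbf e_s+Jv/\sqrt\tau$, and define
\[
p_\alpha(s,v)=P_\alpha[\iota(s,v)]-C\mathbf 1_\alpha s^2,\qquad
k_U(s,v)=\text{first entry of }K_U\iota(s,v),\qquad
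v_U=\sqrt\tau\,J^\top\xi_U .
\]
By~\eqref{eq:identity} and~\eqref{eq:key}, this is a configuration. Also $\iota(1,v_U)=\mathbf e_s+\xi_U$. The vectors $\mathbf e_r$, $\mathbf e_s$ and the columns of $J$ are orthonormal, so
\begin{equation}\label{eq:trace}
\tr P_\alpha\ge P_\alpha[\mathbf e_r]+C\mathbf 1_\alpha+p_\alpha(1,0)+\tau\tr p_\alpha(0,\cdot).
\end{equation}

It remains to bound $P_\gamma[\mathbf e_r]$. If $\gamma\notin\calS_\star$, Lemma~\ref{lem:types} provides an outgoing edge that produces $d=1/\eps$. Therefore $P_\gamma[\mathbf e_r]\ge C$. Now let $(\gamma,\beta,i^\star)$ be active, with $\gamma\in U$ and $\beta\in U'$. The state $\mathbf e_s+\xi_U$ has $\bar y^l=w_U^l$. So \eqref{eq:identity}, \eqref{eq:key} and~\eqref{eq:price} give
\[
P_\gamma[\mathbf e_r]\ \ge\ u_U^2+P_\beta[\mathbf e_s+\xi_U]\ \ge\ C+2\bigl(k_{U'}(1,v_U)-1\bigr)^2+\tau|v_U|^2 .
\]
Summing~\eqref{eq:trace} over the nodes yields
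\[
\sum_\alpha\tr P_\alpha\ \ge\ \Phi_0+(f-\Phi)+\max\{e,\tau g\}.
\]
If the left side were below $\Phi_0+(1-\delta)\tau\Gamma$, we would have $f\le\Phi+\tau\Gamma$, $e\le\tau\Gamma$ and $g\le(1-\delta)\Gamma$. As $\tau\le\tau_0$, this contradicts Lemma~\ref{lem:aux}(iii).
\end{proof}

\begin{proposition}\label{prop:upper}
If $(1+\delta)\eps|v_U^\circ|^2\le1$ for all $U$, then $\OPT\le\Phi_0+(1+\delta)\tau\Gamma+\poly(N)\eps^2$.
\end{proposition}
\begin{proof}
Choose $x^\star\in\{\pm1\}^N$ with $|Gx^\star|=\nu$. Apply Lemma~\ref{lem:majorant} to the squared coordinates of $\R^N$. It gives a form $\psi$ with
\[
\|\cdot\|_\infty^2\le\psi\le(1+\delta^{-1})|\cdot|^2,\qquad\psi(x^\star)=1+\delta .
\]
Put $\Psi(z)=\sum_l\psi(z^l)$. Define $\hat y\in\R^h$ by $\hat y_l=\sqrt\tau\,\langle Gx^\star,y^l\rangle/\nu$. Let $K_U$ be the gain
\[
u_0=k_U^\circ(s,\hat y),\qquad w^l=r\,\frac{(v_U^\circ)_l}{\nu\sqrt\tau}\,x^\star .
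\]
Under mode $i^\star$, it sends $\mathbf e_r$ to a vector of the block $(s,y)$ with
\begin{equation}\label{eq:image}
s=1,\qquad\hat y=v_U^\circ,\qquad\eps^2\Psi(\bar y)=(1+\delta)\tau|v_U^\circ|^2\le1 .
\end{equation}

We first treat the stage cost $c_0$. Let $\chi_\alpha(\omega)$ be the maximum of $\chi(\omega\omega')$ over the words $\omega'$ of length $L-|\omega|$ read by $\alpha$. Put $\mu_\alpha=\max_{U\ni\alpha}|v_U^\circ|^2$ for $\alpha\in\calS_\star$, and $\mu_\alpha=0$ otherwise. Define
\begin{align*}
P^0_\alpha[x]={}&\bigl(C+(1+\delta)\tau\mu_\alpha\bigr)r^2+C\eps^2d^2
+\bigl(p^\circ_\alpha(s,\hat y)+C\mathbf 1_\alpha s^2+\eps^2\Psi(\bar y)\bigr)\\
&+\eps^2\sum_{1\le|\omega|\le L}\bigl(\chi_\alpha(\omega)|a_\omega|^2+\Psi(z_\omega)\bigr).
\end{align*}
Fix an edge $(\alpha,\beta,i)$ and $U\ni\alpha$. We check~\eqref{eq:bellman} using Remark~\ref{rem:blocks}.
\begin{itemize}
\item The block $d$ and the blocks with $|\omega|=L$ are sent to zero. Their forms dominate their stage costs.
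\item For $|\omega|<L$, the inequality follows from $\chi_\alpha(\omega)\ge\chi_\beta(\omega i)$.
\item On $(s,y)$, the right side is $u_0^2+\chi_\beta(i)\bigl((u_0-2s)^2+\rho^2s^2\bigr)+\eps^2\Psi(\bar y)$. Since $\chi_\beta(i)\le\mathbf 1_\alpha$, the inequality follows from~\eqref{eq:config} and~\eqref{eq:identity}.
\item At $\mathbf e_r$, the right side equals $C$ if $i\ne i^\star$. If the edge is active, it equals $C+(1+\delta)\tau|v_U^\circ|^2$, by~\eqref{eq:image} and Lemma~\ref{lem:aux}(ii). If $i=i^\star$ and $\beta\in\calS_0$, it is at most $C$, by~\eqref{eq:C} and~\eqref{eq:image}.
\end{itemize}
The vector $Gx^\star/\nu$ has norm one. So the form $p_\alpha^\circ(s,\hat y)$ has trace $p_\alpha^\circ(1,0)+\tau\tr p_\alpha^\circ(0,\cdot)$, and
\[
\sum_\alpha\tr P_\alpha^0\le\Phi_0+(1+\delta)\tau\Gamma+\poly(N)\eps^2 .
\]

To pay for the remaining stage cost, we use a diagonal matrix $\Pi$ such that, for all $i$ and $U$,
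\[
\Pi\succeq I+K_U^\top K_U+(A_i+B_iK_U)^\top\Pi(A_i+B_iK_U).
\]
Take the weight $1$ on $d$ and the weight $L-|\omega|+1$ on block $\omega$. The closed-loop map out of $(s,y)$ has squared norm $O(\eps^{-2})$, so a weight $\poly(N)\eps^{-2}$ suffices on that block. The map from $r$ to $(s,y)$ and the input that produces it have squared norm at most $\poly(N)/\eps$. So a weight $\poly(N)\eps^{-3}$ suffices on $r$. Then $P_\alpha=P_\alpha^0+\eps^5\Pi$ is a certificate, and $\eps^5\tr\Pi\le\poly(N)\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Since $\nu\le\poly(N)$, we can take $\eps$ to be the reciprocal of a fixed integer polynomial in $N$, so small that both propositions apply and the error term of Proposition~\ref{prop:upper} is at most $\delta\tau\Gamma$. Then
\[
0.999\,\frac{\Gamma\eps}{\nu}\ \le\ \OPT-\Phi_0\ \le\ 1.002\,\frac{\Gamma\eps}{\nu}.
\]
If $\nu\ge\lambda$, then $\OPT\le\Phi_0+1.002\,\Gamma\eps/\lambda$. If $\nu\le0.98\lambda$, then $\OPT\ge\Phi_0+1.019\,\Gamma\eps/\lambda$.

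Fix a rational constant $\Gamma'\in[1.009\,\Gamma,\,1.011\,\Gamma]$. Put $T=\lceil\Phi_0+2\Gamma\rceil$ and $\eta=\Gamma'\eps/(200\lambda)$. Comparing a solution of Problem~\ref{prob} with $\Phi_0+\Gamma'\eps/\lambda$ distinguishes the two cases of Lemma~\ref{lem:hard}. The instance is built in polynomial time. Its numerators and denominators are at most $\poly(N)$, and $N\le n$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:dichotomy}(b), optimization cannot in general be replaced by feasibility. Take $M\ge2$, a node $\alpha$ with a loop for every mode, and a node $\beta$ joined to $\alpha$ in both directions with label $1$. With $\calU=\{\{\alpha\},\{\alpha,\beta\}\}$, the theorem applies. Yet a certificate exists exactly when the SDP of the one-node graph is feasible.
\end{remark}

\section{Feasibility on dual De Bruijn graphs}\label{sec:feasibility}

The dual De Bruijn graph of order $\ell$ has node set $\Mset^\ell$. It has an edge with label $\alpha_1$ from $(\alpha_1,\dots,\alpha_\ell)$ to each node $(\alpha_2,\dots,\alpha_\ell,j)$. By Lemma~\ref{lem:words}(i), its only reachability graph has $\calU=\{\calS\}$, so there is a single gain $K$.

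Call $K$ \emph{stabilizing} if products of the matrices $C_i=A_i+B_iK$ tend to zero uniformly as their length grows. The gain of a certificate is stabilizing, because $\max_\alpha P_\alpha[x]$ then decreases by a fixed factor at each step.

\begin{theorem}\label{thm:feasibility}
Fix $M\ge2$ and $\ell\ge1$ with $(M,\ell)\ne(2,1)$, and let $Q=I$ and $R=I$. Given rational matrices $A_i,B_i$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(A)] the dual De Bruijn graph of order $\ell$ carries a certificate;
\item[(B)] no linear gain is stabilizing.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the question whether a graph has a cut of size at least $b\ge1$~\cite{gjs}. Let $D\in\R^{q\times N}$ be its oriented incidence matrix, and let $G=D/(2b-1)$. The maximum of $\|Dw\|_1$ over $\|w\|_\infty\le1$ is twice the maximum cut. So the answer is yes exactly when
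\begin{equation}\label{eq:yes}
\|Gw^\circ\|_1>1\quad\text{for some $w^\circ$ with }\|w^\circ\|_\infty<1 .
\end{equation}

\emph{Step 1: a network of blocks.} The inputs are $u_0\in\R$ and $w\in\R^N$. The main blocks are $\mathsf H=\mathsf S=\R$, $\mathsf X=\mathsf W=\R\times\R^N$, $\mathsf Y=\R^2\times\R^q$ and $\mathsf Z=\R^2$. Blocks are joined by arcs, each carrying a letter $\la$ or $\lb$ and a linear map. Four arcs are \emph{controlled}:
\begin{align*}
\mathsf S\xrightarrow{\la}\mathsf X&:\ s\mapsto(s,w),&
\mathsf Y\xrightarrow{\la}\mathsf Z&:\ (s_1,s_2,y)\mapsto(s_1+u_0,\ s_2-3u_0),\\
\mathsf S\xrightarrow{\lb}\mathsf X&:\ s\mapsto-(s,w),&
\mathsf Y\xrightarrow{\lb}\mathsf Z&:\ (s_1,s_2,y)\mapsto(-\tfrac54s_2-u_0,\ 3u_0).
\end{align*}
The inputs enter with opposite signs under the two letters. All other arcs are \emph{ordinary}. They include the identity maps $\mathsf H\xrightarrow{\lb}\mathsf S$ and $\mathsf X\xrightarrow{\lb}\mathsf W$, and
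\[
\mathsf W\xrightarrow{\lb}\mathsf Y:\ (s,x)\mapsto(\tfrac45s,\ \tfrac35s,\ \tfrac45Gx).
\]

The remaining arcs form \emph{selectors}, a variant of the usual encoding of many matrices by few. A selector from $\mathsf E$ to $\mathsf F$ with maps $T_1,\dots,T_t$ uses new copies $\mathsf E_j$ and $\mathsf F_j$ of these blocks. It has identity arcs
\[
\mathsf E\xrightarrow{\la}\mathsf E_1\xrightarrow{\la}\cdots\xrightarrow{\la}\mathsf E_t,\qquad
\mathsf F_1\xrightarrow{\la}\cdots\xrightarrow{\la}\mathsf F_t\to\mathsf F,
\]
and arcs $\mathsf E_j\x\to\mathsf F_j$ with letter $\lb$ and map $T_j$. The letter of the last arc $\mathsf F_t\to\mathsf F$ is specified separately. We use three selectors, where $e_j$ is the $j$th basis vector of $\R^q$:
\[
\begin{array}{lll}
\text{from, to}&\text{maps}&\text{last letter}\\\hline
\mathsf H,\ \mathsf Y&1\mapsto(1,0,\pm e_j)\ \ (j\le q),\quad1\mapsto(0,\tfrac45,0)&\la\\
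\mathsf W,\ \mathsf H&(s,x)\mapsto x_j\ \ (j\le N)&\lb\\
\mathsf Z,\ \mathsf H&z\mapsto z_1,\quad z\mapsto\tfrac45z_1+\tfrac35z_2&\la
\end{array}
\]
For each letter, every block has at most one incoming arc and at most one outgoing arc. The only arc out of $\mathsf X$ has letter $\lb$, and the only arc out of $\mathsf Z$ has letter $\la$.

\emph{Step 2: the plant for $M\ge3$.} The state is the direct sum of the blocks. Modes $1$ and $2$ both execute the ordinary $\la$-arcs. In addition, mode $1$ executes the controlled $\la$-arcs, and mode $2$ the controlled $\lb$-arcs. Mode $3$ executes the ordinary $\lb$-arcs. All other matrix entries are zero. Thus $B_2=-B_1$ and $B_3=0$. In particular, $C_3$ and $\bar C=(C_1+C_2)/2$ do not depend on $K$.

\emph{Step 3: a stabilizing gain implies~\eqref{eq:yes}.} Let $K$ be stabilizing. On states supported in $\mathsf S$, its $w$-component is $sw^\circ$ for some vector $w^\circ$. On states supported in $\mathsf Y$, its $u_0$-component is $\kappa_1s_1+\kappa_2s_2+\langle k,y\rangle$ for some $\kappa_1,\kappa_2,k$. Substitute these expressions in the controlled arcs. Each closed path from $\mathsf H$ to $\mathsf H$ then has a scalar multiplier.

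We claim that every multiplier has modulus less than one. Follow the path using $\bar C$ for ordinary $\la$-arcs, $C_3$ for ordinary $\lb$-arcs, and $C_1$ or $C_2$ for controlled arcs. A controlled step into one of $\mathsf X,\mathsf Z$ may create an extra component in the other. The next step erases it, because the arcs out of these two blocks have different letters. The multiplier is therefore an eigenvalue of a convex combination of products of the $C_i$, all of the same length. The powers of such a matrix tend to zero, which proves the claim.

We now apply the claim to four kinds of paths.
\begin{itemize}
\item Paths through $\mathsf S,\mathsf X,\mathsf W$ and the second selector give $\|w^\circ\|_\infty<1$.
\item Entering $\mathsf Y$ at $(1,0,\pm e_j)$, leaving by $\la$, and selecting $z_1$ gives $1+\kappa_1\pm k_j<1$. Hence $\|k\|_\infty<-\kappa_1$.
\item Entering at $(0,\frac45,0)$, leaving by $\lb$, and selecting $z_1$ gives $\kappa_2<0$.
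\item Entering $\mathsf Y$ from $\mathsf W$, leaving by $\la$, and selecting $\frac45z_1+\frac35z_2$ gives the multiplier $1-\bar u$, where
\[
\bar u=\tfrac45\kappa_1+\tfrac35\kappa_2+\tfrac45\langle k,Gw^\circ\rangle .
\]
Hence $\bar u>0$.
\end{itemize}
Together, these give $\langle k,Gw^\circ\rangle>-\kappa_1>\|k\|_\infty$, and~\eqref{eq:yes} follows.

\emph{Step 4: condition~\eqref{eq:yes} gives a certificate.} Write $\|Gw^\circ\|_1=1+3t$, with $t>0$. For $\theta>0$, let $K$ be given by $w=sw^\circ$ and $u_0=\kappa_1s_1+\kappa_2s_2+\langle k,y\rangle$, where $s$ is the content of $\mathsf S$ and
\[
k=\theta\operatorname{sign}(Gw^\circ),\qquad\kappa_1=-\theta(1+t),\qquad\kappa_2=-\theta t .
\]
Then $\bar u=\theta t$. On $\mathsf Y$, define the forms
\begin{gather*}
F_\la=(s_1+u_0)^2+(s_2-3u_0)^2,\qquad F_\lb=(\tfrac54s_2+u_0)^2+9u_0^2,\\
F=(s_1+u_0)^2+(\tfrac54s_2+u_0)^2+41u_0^2 .
\end{gather*}
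Clearly $F\ge F_\lb$. Also $F\ge F_\la$, by the Cauchy--Schwarz inequality applied to $s_2-3u_0=\frac45(\frac54s_2+u_0)-\frac35\cdot\frac{19}3u_0$.

At each vector produced by the first selector, $u_0$ is a negative multiple of $\theta$, and $F=1+2u_0+43u_0^2$. At $(\frac45,\frac35,\frac45Gw^\circ)$, we have $F_\la=1-2\bar u+10\bar u^2$ and $F_\lb=(\frac34+\bar u)^2+9\bar u^2$. Fix $\theta$ so small that all these values are less than one.

By Lemma~\ref{lem:majorant}, there is a form $\psi$ on $\mathsf W$ with $\psi(1,w^\circ)<1$ that dominates every $x_j^2$, and also the compositions of $F_\la$ and $F_\lb$ with the arc $\mathsf W\to\mathsf Y$. Let $\gamma<1$ be the largest of $\psi(1,w^\circ)$ and the above values of $F$. Assign forms to the blocks as follows:
\[
\begin{array}{ll}
\text{blocks}&\text{form at node }\alpha\\\hline
\mathsf H,\ \text{its copies in the last two selectors},\ \mathsf Z\text{ and its copies}&|\cdot|^2\\
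\mathsf S\text{ and the copies of $\mathsf H$ in the first selector}&\gamma|\cdot|^2\\
\mathsf X,\ \mathsf W\text{ and the copies of }\mathsf W&\psi\\
\text{the copies of }\mathsf Y&F\\
\mathsf Y&F_\la\text{ if }\alpha_1=1,\text{ otherwise }F_\lb
\end{array}
\]
By Remark~\ref{rem:blocks}, the resulting matrices satisfy $P^0_\alpha\succeq C_i^\top P^0_\beta C_i$ on every edge. On $\mathsf H$, the slack is at least $1-\gamma$.

Deleting the arcs out of $\mathsf H$ leaves an acyclic network. Give $\mathsf H$ weight zero, and choose large scalar weights on the other blocks in reverse topological order. This yields a diagonal $\Pi\succeq0$ with $\Pi\succeq I+K^\top K+C_i^\top\Pi C_i$ on every block except $\mathsf H$. For large $\Lambda$, the matrices $\Lambda P_\alpha^0+\Pi$ satisfy~\eqref{eq:bellman} on $\mathsf H$ as well. This finishes the case $M\ge3$.

\emph{Step 5: two modes and $\ell\ge2$.} Let mode $1$ execute all $\la$-arcs, and mode $2$ all $\lb$-arcs. In front of each block $\mathsf E$, insert a copy $\mathsf E'$. It receives the arcs that entered $\mathsf E$, and both modes send it to $\mathsf E$ by the identity. In front of $\mathsf X'$ and $\mathsf Z'$, insert further copies $\mathsf X''$ and $\mathsf Z''$, which receive the controlled arcs. They are passed on by $I$ under mode $1$, and by $-I$ under mode $2$.

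The matrix $\bar C$ is again independent of $K$. It annihilates $\mathsf X''\oplus\mathsf Z''$, which contains the ranges of $B_1$ and $B_2$. Step~3 therefore applies, with $\bar CC_i$ for an ordinary arc of mode $i$, and $\bar CC_1C_i$ for a controlled arc of mode $i$.

In Step~4, give each new copy the form of its block, with one exception: $\mathsf Y'$ receives $F_\la$ if $\alpha_2=1$, and $F_\lb$ otherwise. Every edge $\alpha\to\beta$ has $\beta_1=\alpha_2$, so the inequality on $\mathsf Y'$ holds. The rest of the argument is unchanged.
\end{proof}

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can find a certificate on one of these graphs whenever there is one, however large a cost it is allowed to return.

\section{Other systems of Bellman inequalities}\label{sec:valid}

The change of variables in Theorem~\ref{thm:dichotomy}(a) works on any graph, provided that no gain is shared between nodes. Sharing is imposed by the reachability graph. We now show that this requirement cannot be dropped.

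Let $\calS$ and $\calA$ be nonempty finite sets of nodes and of gain names. A \emph{pattern} is a set $\calP\subseteq\calS\times\calS\times\Mset\times\calA$. It prescribes the inequalities
\begin{equation}\label{eq:pattern}
P_\alpha\succeq Q+K_a^\top RK_a+(A_i+B_iK_a)^\top P_\beta(A_i+B_iK_a),\qquad(\alpha,\beta,i,a)\in\calP .
\end{equation}
The pattern is \emph{valid} if, in all dimensions and for all data, a solution with $P_\alpha\succeq0$ implies that $J^\star$ is finite everywhere. For $U\subseteq\calS$, let
\[
\Delta(U,a,i)=\{\beta:(\alpha,\beta,i,a)\in\calP\text{ for some }\alpha\in U\}.
\]

\begin{definition}[Reachability graph of a pattern]
A reachability graph of $\calP$ is a nonempty family $\calU$ of nonempty subsets of $\calS$, each with a name $a(U)\in\calA$, such that $\Delta(U,a(U),i)$ contains a member of $\calU$ for all $U\in\calU$ and $i\in\Mset$.
\end{definition}

\begin{theorem}\label{thm:valid}
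A pattern is valid if and only if it has a reachability graph.
\end{theorem}
\begin{proof}
Sufficiency is the argument of~\cite[Theorem~1]{ninite}. Let $V(x)=\min_U\max_{\alpha\in U}P_\alpha[x]$, and apply $K_{a(U)}$ for a minimizing $U$. Under every mode, $V$ decreases by at least the stage cost. Hence $J^\star\le V$.

For necessity, suppose that there is no reachability graph. Let $\calU_0$ consist of all nonempty subsets of $\calS$, and put
\[
\calU_{t+1}=\{U:\text{there is $a$ with $\Delta(U,a,i)\in\calU_t$ for all $i$}\}.
\]
This sequence decreases, and a nonempty limit would be a reachability graph. So $\calU_L$ is empty for some $L\ge1$. Assign the set $\calS$ to the empty word over $\calA$. By induction on $|\omega|<L$, choose modes $i(\omega a)$ such that
\[
U_{\omega a}\coloneqq\Delta\bigl(U_\omega,a,i(\omega a)\bigr)\notin\calU_{L-|\omega|-1}.
\]
Then $U_\omega$ is empty whenever $|\omega|=L$.

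Use a state coordinate $x_\omega$ for each word of length less than $L$, and inputs $u_{\omega,a}$. Call the coordinate of the empty word the \emph{root}. Put
\[
y_{\omega,a}=u_{\omega,a}+\frac1{|\calA|}\Bigl(x_\omega-\sum_{a'}u_{\omega,a'}\Bigr),\qquad\text{so that}\quad\sum_ay_{\omega,a}=x_\omega .
\]
Under mode $i$, each pair with $i(\omega a)=i$ contributes $My_{\omega,a}$ to coordinate $\omega a$ of the next state, or to the root if $|\omega a|=L$. There are no other contributions.

Whatever the input, the sum of the next coordinates, averaged over the modes, equals the sum of the current coordinates. Starting from the basis vector of the root, the switching signal can thus keep this sum at least one forever. So $J^\star$ is infinite there.

Let $K_a$ set $u_{\omega,a}=x_\omega$ for all $\omega$, and all other inputs to zero. For a path $\pi$ in $\calP$, let $X_\pi$ be the product of the corresponding closed-loop matrices. Suppose that $|\pi|\ge2L$ and $X_\pi\ne0$. Then some segment of $\pi$ carries the root back to itself in $L$ steps. Its names form a word $\omega=a_1\cdots a_L$, and its modes are $i(a_1),i(a_1a_2),\dots,i(\omega)$. Its last node would lie in $U_\omega$, which is empty. So $X_\pi=0$ for $|\pi|\ge2L$. The finite sums
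\[
P_\alpha=\sum_{\pi\text{ starting at }\alpha}X_\pi^\top\Bigl(Q+\sum_aK_a^\top RK_a\Bigr)X_\pi,
\]
which include the empty path, then solve~\eqref{eq:pattern}. Thus $\calP$ is not valid.
\end{proof}

\begin{corollary}\label{cor:unshared}
Suppose that each gain name occurs in $\calP$ with at most one origin $\alpha$. Then $\calP$ is valid if and only if it contains the inequalities of a complete graph on a nonempty subset of $\calS$, with one gain per node.
\end{corollary}
\begin{proof}
The singletons of such a complete graph form a reachability graph. Conversely, take a reachability graph, and let $\alpha(U)$ be the unique origin that uses $a(U)$. It belongs to $U$, because $\Delta(U,a(U),i)$ is nonempty. If $U'\in\calU$ is contained in $\Delta(U,a(U),i)$, then $(\alpha(U),\alpha(U'),i,a(U))\in\calP$. Choosing one $U$ for each node of the form $\alpha(U)$ gives the required complete graph.
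\end{proof}

\section{Conclusion}

Among strongly connected path-complete graphs with covering reachability graphs, only complete graphs allow trace-optimal synthesis in polynomial time, unless $\mathrm P=\mathrm{NP}$. The source of the difficulty is a gain shared by nodes that read different words. Such sharing cannot be removed without either losing validity or retaining a complete subgraph.

Several questions are not settled here. For the two-mode dual De Bruijn graph of order one, we have proved hardness of optimization, but not of feasibility. More generally, we do not classify the graphs on which feasibility is tractable. Finally, Theorem~\ref{thm:dichotomy} leaves room for constant-factor approximations on particular non-complete graphs.

\end{document}
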